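# Optimization over Resonant Channels: The Optimal Rate and the Price of Time-Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how fast a smooth strongly convex function with condition number $\kappa$ can be minimized if the iterates and the gradients pass through two marginally stable linear channels. For linear time-invariant algorithms the channels are interchangeable, and convex synthesis with causal multipliers attains the best possible order. For general algorithms, the channel that returns the gradients has no influence on the order at all.

Time-invariant algorithms can therefore be polynomially suboptimal. If the return channel has $n$ undamped modes with generic frequencies and the forward channel is stable, the best of them needs $\kappa^{(n+2)/(n+4)-o(1)}$ iterations per digit of accuracy. A linear periodic algorithm needs only $O(\sqrt\kappa)$.

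## I. Introduction

First-order methods are linear systems in feedback with a gradient, and their convergence rates can be certified with integral quadratic constraints (IQCs) [1]. Scherer, Ebenbauer and Holicki [2]–[4] showed that the joint search for an algorithm and a causal multiplier is convex. The key is that scalar linear time-invariant (LTI) systems commute. Their method covers extremum control, in which the iterates reach the gradient through one dynamic channel and the gradients return through another [4, Sec. VII]. Extensions are found in [5], [6].

This synthesis is optimal among the LTI algorithms that the multipliers can certify. Without channels nothing is lost, since it recovers the triple momentum rate [7], which no deterministic algorithm can beat [8]. On quadratics, periodic coefficients do not help either [9], although they can improve gain margins in other problems [10]. For loops with prescribed poles on the unit circle, the lower bounds in [11], [12] concern LTI algorithms and quadratic costs. For general costs, Van Scoy and Bianchin [13] observed numerically that the synthesized rate depends non-monotonically on the frequency.

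We ask whether the synthesized algorithms remain optimal among *all* algorithms once channels are present. The answer depends on where the resonances are located. If they all lie in the forward channel, the synthesis is optimal up to a constant factor, even against nonlinear and randomized competitors. If they lie in the return channel, every LTI algorithm can lose a power of $\kappa$, with an exponent arbitrarily close to $1/2$. We find the optimal order for every distribution of the resonances and construct algorithms that attain it. They exploit the fact that a repeated query produces the same gradient.

Sec. II states the main result, and Sec. III contains the lower bounds. Time-invariant and time-varying designs follow in Secs. IV and V, with examples in Sec. VI and conclusions in Sec. VII. All proofs are in the appendix.

We write $\mathbb T$ for the unit circle, $\|\cdot\|$ for Euclidean norms and $\langle\!\langle\theta\rangle\!\rangle$ for the distance of $\theta$ to $\mathbb Z$. Poles and zeros of systems refer to the usual variable $\mathrm z$, while computations use the delay $\lambda=1/\mathrm z$. Positive constants $c,C$ depend only on the channels and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Constants $C_\kappa$ may also depend on $m$ and $L$. No constant depends on the cost or the dimension.

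## II. Optimization over Channels as a Feedback Problem

### A. The Channels

Let $\mathcal S_{m,L}$ be the class of $m$-strongly convex and $L$-smooth functions $f:\mathbb R^d\to\mathbb R$. We assume $\kappa:=L/m\ge2$ and denote the minimizer of $f$ by $z_*$. The algorithm chooses $u$ and observes $y$ in the chain
$$
z=G_1u,\qquad w_t=\nabla f(z_t),\qquad y=G_2w. \tag{1}
$$
The *forward channel* $G_1$ and the *return channel* $G_2$ are nonzero, real, proper, scalar rational transfer functions which act on each coordinate. Their minimal realizations have state matrices $A_1,A_2$ and states $\xi^1,\xi^2$ with unknown initial values. Let $P_i$ consist of the point $1$ and the poles of $G_i$ on $\mathbb T$.

**Assumption 1.** Neither channel has a pole outside the closed unit disk. Moreover, $G_1$ has no zero on $\mathbb T$, while $G_2$ has no zero in $P_1$ and no pole at $1$.

Delays, multiple poles and non-minimum-phase zeros are permitted. The forward channel has a unique equilibrium $(\xi^1_*,u_*)$ with output $z_*$.

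### B. Algorithms and Their Time Constants

An *algorithm* computes $u_t$ as a measurable function of $y_0,\dots,y_{t-1}$ and a random seed. It may use $G_1,G_2,m,L$ and $d$. It is *LTI* or *linear periodic* if it is a strictly causal finite-dimensional linear system, acting identically on each coordinate, with constant or periodic coefficients that do not depend on $d$.

**Definition 2.** An algorithm has rate $\rho\in(0,1)$ if there is some $K_0$ such that
$$
\mathbb E\big(\|z_t-z_*\|+\|u_t-u_*\|+\|y_t\|\big)\le K_0\rho^t\big(\|z_*\|+\|\xi_0^1\|+\|\xi_0^2\|\big)
$$
for all $t$, $d$, $f\in\mathcal S_{m,L}$ and initial states. For LTI and linear periodic algorithms, the algorithm's initial state is also arbitrary and its norm is added on the right. We call $1/(1-\rho)$ the *time constant*.

As in [4], the whole loop, including both channels, is thus required to come to rest. Let $\tau$, $\tau_{\rm per}$ and $\tau_{\rm LTI}$ be the infimal time constants over all, all linear periodic, and all LTI algorithms.

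We also recall the IQC test. For an LTI algorithm, let $-H(\lambda)$ be the transfer function from $w-mz$ to $Lz-w$ defined by the linear part of the loop. Suppose that the loop with $w=mz$ has spectral radius less than $\rho$. Suppose also that some $M(\lambda)=M_0-\sum_{k=1}^lM_k\lambda^k$ with $M_k\ge0$ satisfies
$$
M(\rho^{-2})>0\quad\text{and}\quad \operatorname{Re}\,[M(\lambda)H(\lambda)]>0\ \text{ for }|\lambda|=\rho^{-1}. \tag{2}
$$
By the KYP lemma and [4, Theorem 7], the loop state then obeys $\|x_t\|\le K_0\rho^t\|x_0\|$, uniformly over $d$ and all $f\in\mathcal S_{m,L}$ with $z_*=0$. If the algorithm contains an integrator, shifting the equilibrium shows that it has rate $\rho$ [4, Sec. II-C]. Let $\tau_{\rm IQC}$ be the infimal time constant certified in this way. Clearly
$$
\tau\le\tau_{\rm per}\le\tau_{\rm LTI}\le\tau_{\rm IQC}.
$$

### C. The Main Result

The following quantity measures how soon and how accurately a set of modes returns to its initial phase on average.

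**Definition 3.** For a finite set $P\subset\mathbb T$ let
$$
T_P(\kappa):=\inf_K\Big\{\sqrt{\kappa\,\mathbb EK}+\kappa\,\delta_P(K)\Big\},\qquad \delta_P(K):=\max_{\mu\in P}|1-\mathbb E\mu^K|,
$$
where $K$ ranges over the random positive integers with finite mean.

Note that $\sqrt\kappa\le T_P\le3\kappa$. The order of $T_P$ depends on the arithmetic of the frequencies.

**Lemma 4.** Let $P=\{1,e^{\pm2\pi i\theta_1},\dots,e^{\pm2\pi i\theta_n}\}$ and $\gamma_n:=\frac{n+2}{n+4}$.

1. We always have $T_P\le C\kappa^{\gamma_n}$. If all $\theta_j$ are rational, then $T_P\asymp\sqrt\kappa$.
2. If $\max_j\langle\!\langle k\theta_j\rangle\!\rangle\ge ck^{-1/n}$ for all $k\in\mathbb N$, then $T_P\asymp\kappa^{\gamma_n}$. For almost every $\theta\in\mathbb R^n$ we have $T_P\ge c\kappa^{\gamma_n}/\log\kappa$.
3. If some $\theta_j$ is irrational, then $T_P\ge c\kappa^{3/5}$ along a sequence $\kappa\to\infty$.

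A frequency $\theta$ is *non-Liouville* if it is rational or if $\langle\!\langle k\theta\rangle\!\rangle\ge ck^{-\omega}$ holds for some $c,\omega>0$ and all $k\in\mathbb N$. Almost all real numbers and all real algebraic numbers have this property.

**Theorem 5.** Under Assumption 1, the following statements hold for $\kappa\ge2$.

(a) $\tau\asymp T_{P_1}$, and this order is attained by a deterministic algorithm.

(b) $\tau_{\rm per}\asymp T_{P_1}$ if every point $e^{2\pi i\theta}\in P_2$ has a non-Liouville frequency $\theta$.

(c) $\tau_{\rm LTI}\asymp\tau_{\rm IQC}\asymp T_{P_1\cup P_2}$.

Hence IQC synthesis is order-optimal exactly if $T_{P_1\cup P_2}\asymp T_{P_1}$. By (c), any loss is caused by time-invariance. Neither anti-causal multipliers nor any other analysis tool can reduce it by more than a constant factor.

## III. Recurrence and Lower Bounds

An undamped mode in the forward channel adds an unknown oscillation to the queries. Following the classical idea of a chain function [14], we hide its amplitude in many blocks of coordinates and reveal one block per step. Quadratic chains cannot yield more than $\sqrt\kappa$, as Theorem 8 shows. Like the hard functions in [8], ours is a smoothed maximum. Its pieces are indexed by all schedules for switching between phases of the oscillation.

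Let $P\subset\mathbb T$ be finite with $1\in P$. In the real Euclidean space $E=\mathbb C^P\times\mathbb R$, define the unit vectors
$$
x_t:=\big(|P|^{-1/2}(\mu^t)_{\mu\in P},\,0\big)\quad(t\ge0),\qquad x_{-1}:=(0,1).
$$
For $N\in\mathbb N$, $\varepsilon\in(0,1)$ and $r:=1-\varepsilon$, put $a_s:=\sqrt{\varepsilon r^s}$ for $0\le s<N$ and $a_N:=\sqrt{r^N}$. Then $\sum_{s\ge t}a_s^2=r^t$. We write $a\otimes x:=(a_0x,\dots,a_Nx)$.

**Lemma 6.** Let $\eta\in(0,1]$ satisfy $\kappa\varepsilon\eta\ge1800$ and
$$
\varepsilon\,\mathbb EK+|P|^{-1/2}\delta_P(K)\ge\eta\quad\text{for all }K. \tag{3}
$$
Then there exist $\delta_0>0$, continuous maps $\Gamma_t$, and a convex $(L-m)$-smooth function $g$ on $E^{N+1}$ with the following properties.

1. The minimizer of $\frac m2\|z\|^2+g(z)$ is $a\otimes x_{-1}$.
2. If $0\le t<N$ and $\sum_{s\ge t}\|z_s-a_sx_t\|^2\le\delta_0^2$, then
$$
\nabla g(z)=\big(\Gamma_t(z_0,\dots,z_t),\,-ma_{t+1}x_t,\dots,-ma_Nx_t\big).
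$$

The blocks $z_0,\dots,z_{t-1}$ are unrestricted in 2). A random rotation, as in [15], gives a bound for all algorithms.

**Theorem 7.** Let $w_t=\nabla f(z_t)$ and
$$
z_t=z_t'+\operatorname{Re}\sum_{\mu\in P\setminus\{1\}}\mu^tb_\mu ,
$$
where $z'_t$ is a measurable function of $w_0,\dots,w_{t-1}$ and a random seed. Suppose that $\mathbb E\|z_t-z_*\|\le K_0\rho^t(\|z_*\|+\sum_\mu\|b_\mu\|)$ for all $t$, $d$, $f\in\mathcal S_{m,L}$ and $b_\mu\in\mathbb C^d$. Then
$$
\frac1{1-\rho}\ge\frac{T_P(\kappa)}{5400\sqrt{|P|}}.
$$

For an arbitrary algorithm this applies with $P=P_1$. An LTI algorithm also passes the modes of the return channel on to $z$, so that it applies with $P=P_1\cup P_2$.

## IV. Time-Invariant Algorithm Synthesis

A nearly optimal lag $K$ in Definition 3 suggests the multiplier $1-\mathbb E\lambda^K$, which is small at the resonances. After truncation and a slight modification, it leads to a matching upper bound.

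**Theorem 8.** There is an LTI algorithm with an integrator which passes the IQC test with $1/(1-\rho)\le CT_{P_1\cup P_2}$. If the costs are restricted to quadratics in $\mathcal S_{m,L}$, some LTI algorithm has a time constant of at most $C\sqrt\kappa$.

The gap in Theorem 5 is therefore invisible on quadratic functions.

## V. Synthesis by Exploration and Replay

We split the task into two parts. To locate $z_*$, we filter $y$ with the denominator of $G_2$. This hides the modes of the return channel, and Theorem 8 gives a time constant of order $T_{P_1}$. It remains to damp the hidden resonant part
$$
\xi^r_{t+1}=R\xi_t^r+Bw_t
$$
of that channel. Here $R\in\mathbb R^{n\times n}$ has its eigenvalues in $\mathbb T\setminus\{1\}$, the pair $(R,B)$ is controllable, gradients are rows, and $\xi^r_t\in\mathbb R^{n\times d}$.

Damping requires points with prescribed gradients. An accelerated method finds such points quickly, but its queries excite the resonances. We undo this excitation by repeating the same queries at suitable times.

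For non-Liouville frequencies, a bounded number of delayed copies suffices, as in posicast control and input shaping [16], [17]. For arbitrary frequencies, we select the repeated queries by Maurey's sampling argument [18].

**Lemma 9.** There exist $\ell\in\mathbb N$, an invertible matrix $W$ (both depending on $\kappa$), and a deterministic feedback procedure of $\ell$ steps, called a *round*, with the following properties. It adds to a constant input $\bar u$ a signal that has no effect on $\xi^1_\ell$. With $e:=\|\xi_0^1-\xi^1_*\|+\|\bar u-u_*\|$, it achieves
$$
\|W\xi^r_\ell\|\le \exp(-c\ell/\sqrt\kappa)\,\|W\xi_0^r\|+C_\kappa e. \tag{4}
$$
During the round, $\|u_t-u_*\|+\|z_t-z_*\|\le C_\kappa(e+\|\xi_0^r\|)$. Under the hypothesis of Theorem 5(b), the round can be chosen linear.

Let $d_i(\lambda):=\det(I-\lambda A_i)$ and $n_i:=d_iG_i$, and let $\nu\ge1$ bound the orders of both channels. For a large multiple $N$ of $\ell$, the complete algorithm repeats the following *epoch*.

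1. Apply the constant input $\bar u$ for $\nu$ steps.
2. For $N$ steps, add to $\bar u$ the output of the controller from Theorem 8 for the channel pair $(G_1,n_2)$. Start this controller at rest and feed it with $d_2y$.
3. Replace $\bar u$ by the last applied input.
4. Perform $N/\ell$ rounds, unless $G_2$ has no poles on $\mathbb T$.

## VI. Illustrations

Consider the oscillators
$$
O_j(\mathrm z)=\frac1{\mathrm z^2-2\cos(2\pi\theta_j)\mathrm z+1},\qquad\theta_j=2^{j/(n+1)},\quad j=1,\dots,n.
$$
The numbers $1,\theta_1,\dots,\theta_n$ form a basis of a real number field, so the first hypothesis in Lemma 4.2 holds [19, Ch. V]. Theorem 5 gives the following orders.

| $G_1$ | $G_2$ | $\tau_{\rm LTI}$ and $\tau_{\rm IQC}$ | $\tau_{\rm per}$ and $\tau$ |
|---|---|---|---|
| stable | stable | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| $O_1$ ($n=1$) | $1$ | $\kappa^{3/5}$ | $\kappa^{3/5}$ |
| $1$ | $O_1$ ($n=1$) | $\kappa^{3/5}$ | $\kappa^{1/2}$ |
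| $O_1\cdots O_n$ | $1$ | $\kappa^{(n+2)/(n+4)}$ | $\kappa^{(n+2)/(n+4)}$ |
| $1$ | $O_1\cdots O_n$ | $\kappa^{(n+2)/(n+4)}$ | $\kappa^{1/2}$ |

The last two rows have the same product $G_1G_2$ and define the same LTI design problem. For large $n$, almost no acceleration is possible in the first of them, while full acceleration is possible in the second.

## VII. Conclusions

We have found the optimal order of the time constant for optimization over two marginally stable channels. Causal multipliers attain the best order among LTI algorithms. The commutation property behind their convex synthesis also means that LTI algorithms pay for resonances in both channels, whereas only those in the forward channel are a true obstacle.

The results concern exact gradients and exactly undamped modes. We have not determined sharp constants, treated zeros of $G_1$ on $\mathbb T$, or decided whether Theorem 5(b) extends to Liouville frequencies.

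## Appendix: Proofs and an Auxiliary Result

Symbols introduced within a proof are local to it.

### A. Proof of Lemma 4

Let $X$ be uniformly distributed in the box $[0,h)^n$ of the torus $\mathbb R^n/\mathbb Z^n$. Let $K$ be its first return time under translation by $\theta$, and let $X'$ be the return point. Kac's lemma [20] gives $\mathbb EK\le h^{-n}$.

The first return map preserves the measure. Hence $X'-X\in(-h,h)^n$ has mean zero, and it equals $K\theta$ modulo $\mathbb Z^n$. Taylor's formula gives $\delta_P(K)\le2\pi^2h^2$. The choice $h=\kappa^{-1/(n+4)}$ proves the first claim in 1). For rational frequencies, take $K$ to be a common denominator.

If $\mathbb EK\le Q$, then $K\le2Q$ with probability at least $1/2$. Since $1-\cos2\pi x\ge8\langle\!\langle x\rangle\!\rangle^2$, we obtain for every $Q\ge1$ that
$$
T_P\ge\min\Big\{\sqrt{\kappa Q},\ \frac{4\kappa}n\min_{1\le k\le2Q}\max_j\langle\!\langle k\theta_j\rangle\!\rangle^2\Big\}.
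$$
The first claim in 2) follows with $Q=\kappa^{n/(n+4)}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $\max_j\langle\!\langle k\theta_j\rangle\!\rangle\ge c(k\log^2(k+1))^{-1/n}$. The second claim follows with $Q=\kappa^{n/(n+4)}/\log^2\kappa$ for large $\kappa$.

For 3), let $q$ be a continued fraction denominator of $\theta_j$. Then $\langle\!\langle k\theta_j\rangle\!\rangle\ge1/(2q)$ for $1\le k<q$. Take $Q=q/3$ and $\kappa=q^5$. ∎

### B. Proof of Lemma 6

*Step 1: A separating vector.* Let $o_k:=|P|^{-1/2}(1-\mu^{-k})_{\mu\in P}$. By (3),
$$
\inf_K\max_{\|v\|\le1}\mathbb E[\varepsilon K+\langle v,o_K\rangle]\ge\eta.
$$
The expression is affine in $v$ and in the law of $K$, and the ball is compact. The minimax theorem yields $v$ with $\|v\|\le1$ and $\langle v,o_k\rangle\ge\eta-\varepsilon k$ for all $k\ge1$. The vectors $v_s:=((\mu^sv_\mu)_\mu,0)$ then satisfy
$$
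\langle v_s,x_t-x_s\rangle\le\varepsilon(s-t)-\eta\quad\text{for }0\le t<s. \tag{5}
$$

*Step 2: A dissipation inequality.* For $-1\le i<s<N$ let $\Delta_{is}:=\|x_s-x_i\|$, and define the affine function
$$
\phi_{is}(x):=8\langle x_s-x_i,x\rangle-18\Delta_{is}(1-\langle x_s,x\rangle)+\Delta_{is}^2\langle v_s,x-x_s\rangle .
$$
For a unit vector $x$, put $\alpha=\|x-x_i\|$, $\beta=\|x-x_s\|$ and $\Delta=\Delta_{is}$. Then $|\alpha-\beta|\le\Delta\le\alpha+\beta$ and
$$
\phi_{is}(x)=4(\alpha^2-\beta^2)-9\Delta\beta^2+\Delta^2\langle v_s,x-x_s\rangle.
$$
Define
$$
V_h(\beta):=\begin{cases}(4+h)\beta^2,&-1\le h\le0,\\[2pt] 4\beta^2+6\int_0^\beta u\min(u,h)\,du,&h>0.\end{cases}
$$
We claim that
$$
\langle v_s,x-x_s\rangle\le h\quad\Longrightarrow\quad\phi_{is}(x)\le V_h(\alpha)-V_h(\beta). \tag{6}
$$

If $h\le0$, the premise gives $|h|\le\beta$. Therefore
$$
|h|(\alpha^2-\beta^2)\le|h|(2\Delta\beta+\Delta^2)\le2\Delta\beta^2+|h|\Delta^2,
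$$
which implies (6). If $h>0$, put $h'=\min(\beta,h)$. It suffices to show
$$
\Delta^2h'-9\Delta\beta^2\le6\int_\beta^\alpha u\min(u,h)\,du .
$$
For $\alpha\le2\beta$ we have $\Delta\le3\beta$, so the left side is at most $-6\Delta\beta^2$, while the right side is at least $-6\Delta\beta^2$. For $\alpha>2\beta$ the left side is at most $\frac94\alpha^2h'$, while the right side is at least $3h'(\alpha^2-\beta^2)\ge\frac94\alpha^2h'$. This proves (6).

Next, $V_h(\beta)\ge3\beta^2$ and $V_{h+\varepsilon}(\beta)\le V_h(\beta)+3\varepsilon\beta^2$. Thus $V_h(\beta)-rV_{h+\varepsilon}(\beta)\ge3\varepsilon^2\beta^2$. For fixed $t\ge0$, the nonnegative functions $W_s:=r^sV_{\varepsilon(s-t)-\eta}$ consequently satisfy
$$
W_s(\beta)-W_{s+1}(\beta)\ge c_0\beta^2\quad(t\le s<N),\qquad c_0:=3\varepsilon^2r^N.
$$
Let $-1\le i_0\le t<i_1<\dots<i_k<N$ with $k\ge0$, and put $D_j:=\|x_t-x_{i_j}\|$. By (5) and (6),
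$$
r^{i_j}\phi_{i_{j-1}i_j}(x_t)\le W_{i_j}(D_{j-1})-W_{i_j}(D_j).
$$
Summing, and using the decrease of $W_s$ between the successive times $t,i_1,\dots,i_k,N$, we get
$$
\sum_{j=1}^kr^{i_j}\phi_{i_{j-1}i_j}(x_t)\le r^t(4-\eta)D_0^2-c_0\sum_{j=0}^kD_j^2. \tag{7}
$$
The premise of (6) always holds with $h=2$. The same summation with $W_s=r^sV_2$ therefore gives
$$
\sum_{j=1}^kr^{i_j}\phi_{i_{j-1}i_j}(x_{-1})\le0\quad\text{for }-1=i_0<i_1<\dots<i_k<N. \tag{8}
$$

*Step 3: The function.* Put $k_{is}:=\nabla\phi_{is}+x_s-x_i$ and $\omega_{is}:=mr^sk_{is}/a_s$. Note that $\|k_{is}\|\le29\Delta_{is}$. For $p\in E^{N+1}$ and $\zeta\in E^N$ let
$$
S_{is}(p,\zeta):=\langle\omega_{is},p_s-\zeta_s\rangle+\tfrac12\|\zeta_s\|^2-m\Big\langle x_s-x_i,\sum_{j\ge s}a_jp_j\Big\rangle+mLr^s\phi_{is}(0).
$$
By construction,
$$
S_{is}=mLr^s\phi_{is}(x)\quad\text{if }\zeta_s=0\text{ and }p_j=La_jx\text{ for all }j\ge s. \tag{9}
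$$
For $\sigma\subset\{0,\dots,N-1\}$ let
$$
\Lambda_\sigma(p,\zeta):=-m\langle a\otimes x_{-1},p\rangle+\sum S_{is}(p,\zeta),
$$
where the sum runs over consecutive elements $i<s$ of $\sigma\cup\{-1\}$. Define
$$
g(z):=\frac1{L-m}\min_{p,\zeta}\Big[\max_\sigma\Lambda_\sigma(p,\zeta)+\tfrac12\|(L-m)z-p\|^2\Big]. \tag{10}
$$
This is a scaled Moreau envelope of the finite convex function $\min_\zeta\max_\sigma\Lambda_\sigma$. Hence $g$ is convex and $(L-m)$-smooth, and $\nabla g(z)=(L-m)z-p$ for the minimizing $p$.

We use the following observation twice. Suppose $(p,\zeta)$ solves (10) with the maximum restricted to a subfamily, and no other $\Lambda_\sigma$ exceeds this restricted maximum at $(p,\zeta)$. Then $(p,\zeta)$ solves (10) itself.

For $z=a\otimes x_{-1}$ and the subfamily $\{\emptyset\}$, the point $(Lz,0)$ is a solution. By (8) and (9), the observation applies. Thus $\nabla g(z)=-mz$, which proves 1).

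*Step 4: The chain property.* Restrict (10) to the sets with $\max\sigma=t$. Take a solution $(p,\zeta)$ with $\zeta_s=0$ for $s>t$. For all these sets, block $s>t$ of $\nabla_p\Lambda_\sigma$ equals $-ma_sx_t$. The restricted problem therefore separates, and $(L-m)z-p$ has the form claimed in 2) for every $z$. This defines $\Gamma_t$.

Now let $z_s=a_sx_t+e_s$ for $s\ge t$, with $\|e\|\le\delta_0$. The optimality conditions provide a convex combination $\bar\omega$ of the vectors $\omega_{it}$ such that
$$
\zeta_t=\bar\omega,\qquad p_t=La_tx_t+(L-m)e_t-\bar\omega,\qquad p_s=La_sx_t+(L-m)e_s\quad(s>t).
$$
For $s\ge t$, the terms involving $e$ change $S_{is}$ by at most $C'\delta_0\Delta_{is}$, where $C'$ does not depend on $z$ or $\delta_0$. Apart from these terms, (9) holds with $x=x_t$ for $s>t$. For $s=t$ we have
$$
\begin{aligned}
S_{it}&=4mLr^t\Delta_{it}^2-\langle2\omega_{it}-ma_t(x_t-x_i),\bar\omega\rangle+\tfrac12\|\bar\omega\|^2\\
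&\ge4mLr^t\Delta_{it}^2-\frac{m^2r^t}{2\varepsilon}\|2k_{it}-\varepsilon(x_t-x_i)\|^2\ \ge\ mLr^t(4-\eta)\Delta_{it}^2,
\end{aligned} \tag{11}
$$
because $59^2/2\le1800\le\kappa\varepsilon\eta$.

Given any $\sigma$, let $\sigma':=(\sigma\cap[0,t])\cup\{t\}$. Let $i_0$ be the last element of $\sigma\cup\{-1\}$ not exceeding $t$, and let $i_1<\dots<i_k$ be the later elements. If $i_0=t$, apply (7) with $D_0=0$. If $i_0<t$, apply (7) and (11). Since $\Delta_{i_{j-1}i_j}\le D_{j-1}+D_j$, both cases give
$$
\Lambda_\sigma-\Lambda_{\sigma'}\le-mLc_0\sum_{j=0}^kD_j^2+3C'\delta_0\sum_{j=0}^kD_j .
$$
The distances $D_j$ range over a finite set, so the right side is nonpositive for small $\delta_0$. The observation from Step 3 proves 2). ∎

### C. Proof of Theorem 7

Put $T=T_P$, $\varepsilon=5400\sqrt{|P|}/T$ and $\eta=T/(3\kappa\sqrt{|P|})\le1$. The claim is trivial if $\varepsilon\ge1$, so assume $\varepsilon<1$. Every $K$ satisfies $\mathbb EK\ge T^2/(4\kappa)$ or $\delta_P(K)\ge T/(2\kappa)$. Hence (3) holds, and $\kappa\varepsilon\eta=1800$.

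Fix $N$, and take $g$ and $\delta_0\le(\sqrt2-1)r^{N/2}$ from Lemma 6. Let $U=(U_0,\dots,U_N)$ be a uniformly random isometry from $E^{N+1}$, of dimension $D$, into $\mathbb R^d$. Write
$$
U(a\otimes x_t)=b_1+\operatorname{Re}\sum_{\mu\ne1}\mu^tb_\mu,\qquad f(z):=\tfrac m2\|z+b_1\|^2+g(U^\top(z+b_1)).
$$
Then $f\in\mathcal S_{m,L}$ and $z_*=U(a\otimes x_{-1})-b_1$. The vectors $z_*$ and $b_\mu$ are bounded independently of $N$, $d$ and $U$.

Call $t$ *good* if $\sum_{s\ge t}\|U_s^\top z_t'\|^2\le\delta_0^2$. Since $U^\top(z_t+b_1)=a\otimes x_t+U^\top z'_t$, Lemma 6 shows for good $t<N$ that
$$
w_t=mz_t'+\sum_{s\le t}U_s\big(ma_sx_t+(\Gamma_t)_s\big).
$$
The right side depends only on $z'_t$ and $U_0,\dots,U_t$.

Consider an auxiliary run which uses this formula at all times. In that run, $z'_t$ is a function of the seed and $U_0,\dots,U_{t-1}$. Given these, each remaining column of $U$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. For any $\beta>0$, Markov's inequality thus gives
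$$
\mathbb P(t\text{ is bad and }\|z'_t\|\le\beta)\le\frac{D\beta^2}{(d-D)\delta_0^2}
$$
in the auxiliary run.

The two runs produce the same $z'_t$ up to and including the first bad time. In the true run, the hypothesis bounds $\mathbb E\|z'_t\|$ independently of $d$. Choose $\beta$ such that $\max_{t\le N}\|z_t'\|>\beta$ has probability at most $1/4$, and then choose $d$ large. With probability at least $1/2$, all $t\le N$ are good. In that event,
$$
\|z_N-z_*\|\ge\|U_N^\top(z_N-z_*)\|\ge\sqrt2\,r^{N/2}-\delta_0\ge r^{N/2}.
$$
Since $N$ is arbitrary, $\rho^2\ge r$, and hence $1-\rho\le\varepsilon$. ∎

### D. Proof of Theorem 8

*Preparation.* Regard $G=G_1G_2$ as a function of $\lambda$, and put $P=P_1\cup P_2$. Let $n$ exceed the multiplicities of the poles of $G$ in $P$. Let $b$ be a real polynomial whose roots, with multiplicities, are the zeros of $\lambda G(\lambda)$ in $|\lambda|\le1$. Scale it so that $|b|\le1$ on $\mathbb T$. Set
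$$
D:=\deg b,\qquad\beta(\lambda):=b(\lambda)b(1/\lambda),\qquad Z(\lambda):=\lambda^D\beta(\lambda).
$$
The polynomial $Z$ is divisible by $b$ and has no zero in $P$.

Let $\rho^{-1}=1+\varepsilon/4$, with $\varepsilon$ so small that neither channel has a pole or zero with $1<|\lambda|\le\rho^{-1}$. Call a real rational function $H$ *admissible* if it is analytic in $|\lambda|\le\rho^{-1}$, if $(H-1)/b$ is analytic there, and if $H-\kappa$ vanishes to order $n$ on $P$. For admissible $H$ define
$$
S:=\frac{\kappa-H}{\kappa-1},\qquad\mathcal K:=\frac{1-S}{mSG},\qquad u=-\mathcal Ky .
$$
The controller $\mathcal K$ is strictly causal and has a pole at $1$. Moreover, $S=(1+mG\mathcal K)^{-1}$, $SG$ and $S\mathcal K$ are analytic in $|\lambda|\le\rho^{-1}$. No cancellation between $G_1$ and $G_2$ occurs in that disk. With $\mathcal K$ realized minimally, the loop with $w=mz$ thus has spectral radius less than $\rho$. Its transfer function from $w-mz$ to $Lz-w$ is $-\kappa(1-S)-S=-H$.

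*Step 1: The multiplier.* Put $T=T_P$. For a small constant $\vartheta\in(0,1)$, let $\varepsilon=\vartheta^2/T$ and $\eta=T/(\vartheta\kappa)$. The constants $C$ below do not depend on $\vartheta$. We have
$$
\vartheta\eta\le3,\qquad\kappa\eta\varepsilon=\vartheta,\qquad\varepsilon\le\vartheta^3\eta,\qquad(\kappa\eta)^{-1}\le\vartheta .
$$
Choose $K$ with value at most $2T$ in Definition 3. Then $\delta_P(K)+\varepsilon\mathbb EK\le6\vartheta\eta$. Define
$$
\psi(\lambda):=\mathbb E[\lambda^K\mathbf 1_{K\le1/\varepsilon}],\qquad\phi:=\psi^D,\qquad M:=1+\eta-\phi .
$$
The truncation removes a mass of at most $\varepsilon\mathbb EK$, and $|\psi'|\le3\mathbb EK$ for $|\lambda|\le1+\varepsilon$. Hence
$$
|\phi|\le1+C\vartheta\eta\ \text{ for }|\lambda|\le1+\varepsilon,\qquad|1-\phi|\le C\vartheta\eta\ \text{ for }\operatorname{dist}(\lambda,P)\le\varepsilon. \tag{12}
$$
For small $\vartheta$ this gives $\operatorname{Re}M>0$ in $|\lambda|\le1+\varepsilon$. In particular, $M(\rho^{-2})>0$.

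*Step 2: The closed loop.* Since $\lambda^D$ divides $\phi$, the function $\beta\phi$ is a polynomial divisible by $Z$. By (12), the polynomial
$$
\Psi:=\frac M\eta-\frac{\beta\phi}{(\kappa-1)\eta}
$$
satisfies $|\Psi-1|\le C\vartheta$ within distance $\varepsilon$ of $P$. Take $Y$ from Lemma 10 below and set
$$
F:=M+\beta\phi+(\kappa-1)\eta ZY,\qquad H:=F/M .
$$
Then $b$ divides $F-M$, and $F-\kappa M=(\kappa-1)\eta(ZY-\Psi)$. Thus $H$ is admissible.

For $|\lambda|=\rho^{-1}$, let $\beta_0:=|b(\rho\lambda)|^2\in[0,1]$. Then $|\beta(\lambda)-\beta_0|\le C\varepsilon$, and therefore
$$
\begin{aligned}
\operatorname{Re}F&\ge1+\eta-(1-\beta_0+C\varepsilon)(1+C\vartheta\eta)-C\vartheta(\beta_0+\varepsilon)\\
&\ge(1-C\vartheta)(\beta_0+\eta)>0
\end{aligned}
$$
for small $\vartheta$. This proves (2) with $1/(1-\rho)=1+4T/\vartheta^2$.

*Step 3: Quadratics.* Use Lemma 10 with $\Psi=1$ and $\varepsilon=\vartheta/\sqrt\kappa$. For small $\vartheta$, the function $F:=1+(\sqrt\kappa-1)ZY$ has positive real part in $|\lambda|\le\rho^{-1}$. Hence $H:=F^2$ is admissible and omits $(-\infty,0]$ in that disk.

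A pole of the loop with $w=hz$, $m<h\le L$, in the disk would require $H=1-\frac{L-m}{h-m}\le0$. All these loops therefore have spectral radius less than $\rho$. Compactness of $[m,L]$ and diagonalization of the Hessian give a uniform bound. ∎

### E. Proof of Lemma 9

*Preparation.* We assume $e=0$ until Step 4. The round begins with $\nu$ idle steps. During these $w=0$, so the outputs reveal $\xi_0^r$. Afterwards, the identity $d_2y=n_2w$ determines each $w_t$ recursively with a delay of at most $\nu$.

If $s$ has finite support, adding $d_1s$ to the input adds $n_1s$ to $z$. Its effect on $\xi^1$ ends $\nu$ steps after the support of $s$.

To realize a planned excursion $z'$ of $z-z_*$ on a finite time window, we obtain $s$ by convolving $z'$ with the Laurent coefficients of $1/n_1$ on $\mathbb T$. We discard the samples more than $J$ steps away from the window. By Assumption 1 the coefficients decay exponentially, so the error in $z$ is at most $C\exp(-cJ)\max_t\|z'_t\|$.

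Let $b$ be the factor of $n_1$ with roots in $|\lambda|<1$. A summand of $z'$ that is divisible by $\lambda^{t_0}b$ contributes to $s$ only from time $t_0$ on. Throughout, $J\ge\sqrt\kappa$.

*Step 1: Exploration.* Given a target $\gamma\in\mathbb R^d$, let $f_\gamma(x):=f(z_*+x)-\langle\gamma,x\rangle$, with minimizer $x^\circ$. With $\alpha:=(2\kappa)^{-1/2}$ and $x_0=v_0=0$, run Nesterov's method [14]:
$$
p_k=\frac{x_k+\alpha v_k}{1+\alpha},\quad g_k=\nabla f_\gamma(p_k),\quad x_{k+1}=p_k-\frac{g_k}L,\quad v_{k+1}=(1-\alpha)v_k+\alpha p_k-\frac\alpha mg_k .
$$
Let $\mathcal E_k:=f_\gamma(x_k)-f_\gamma(x^\circ)+\frac m2\|v_k-x^\circ\|^2$, so that $\mathcal E_0\le\|\gamma\|^2/m$. Since $\alpha(v_k-p_k)=p_k-x_k$, we have
$$
\begin{aligned}
\tfrac m2\|v_{k+1}-x^\circ\|^2\le{}&(1-\alpha)\big[\tfrac m2\|v_k-x^\circ\|^2+\langle g_k,x_k-p_k\rangle\big]\\
&+\alpha\big[\tfrac m2\|p_k-x^\circ\|^2+\langle g_k,x^\circ-p_k\rangle\big]+\tfrac1{4L}\|g_k\|^2 .
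\end{aligned}
$$
Strong convexity and $f_\gamma(x_{k+1})\le f_\gamma(p_k)-\|g_k\|^2/(2L)$ give
$$
\mathcal E_{k+1}\le(1-\alpha)\mathcal E_k-\|g_k\|^2/(4L).
$$
Together with $g_k=\frac m\alpha(v_k-v_{k+1})+m(p_k-v_k)$, this implies $\|p_k\|\le C\|\gamma\|/m$ and
$$
\sum_k\|g_k\|^2\le4\kappa\|\gamma\|^2,\qquad\|g_k\|^2\le4\kappa(1-\alpha)^k\|\gamma\|^2,\qquad\Big\|\sum_{k<J}g_k\Big\|\le C\sqrt\kappa\|\gamma\|. \tag{13}
$$

We now implement $J$ iterations through the channels. Write $p_k=-\sum_{j<k}h_{k-j}g_j/L$. An impulse $g/L$ changes $x$ and $\alpha(v-x)$ by at most its own size. Without further input, $\|v-x\|$ does not increase and $x$ moves by at most $\alpha\|v-x\|$ per step. Hence $|h_k|\le2k$.

Hold each of $p_0,\dots,p_{J-1}$ for $D:=\nu+1+\deg b$ steps. Counting time from the start of the exploration, the resulting signal is
$$
-\sum_j\lambda^{Dj}H_j(\lambda)\frac{g_j}L,\qquad H_j:=(1+\dots+\lambda^{D-1})\sum_{k=1}^{J-1-j}h_k\lambda^{Dk}.
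$$
Let $r_j$ be the remainder of $H_j$ modulo $\lambda^{\nu+1}b$. Then $\deg r_j<D$ and $r_j(0)=0$. The $H_j$ are uniformly bounded on compact subsets of $|\lambda|<1$, so the coefficients of $r_j$ are bounded by $C$. We apply the excursion
$$
z':=-\sum_j\lambda^{Dj}(H_j-r_j)\frac{g_j}L .
$$
Its $j$-th summand affects the input only from time $Dj+\nu+1$ on, when $g_j$ is known. The excursion is thus causal, and it is realized exactly on its window.

The first query in block $k$ is $z_*+p_k$, with gradient $\gamma+g_k$. The other queries in that block lie within $C\|g_k\|/L$ of it. An exploration takes $O(J)$ steps, and on its window we have
$$
\max_t\|z'_t\|\le C\|\gamma\|/m,\qquad\sum_t\|w_t\|^2\le C(\kappa+J)\|\gamma\|^2. \tag{14}
$$

*Step 2: A linear round.* Assume that all frequencies are non-Liouville. Let $\mu=e^{2\pi i\theta}$ be an eigenvalue of $R$ and let $Q\in\mathbb N$. We first find a short polynomial which is small at $\mu$ and whose exponents are at least $Q$ apart.

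If $\mu$ has finite order $q$, take $\sum_{j<q}\lambda^{j\Delta}$ with $\Delta\equiv1\pmod q$ and $Q\le\Delta<Q+q$. This polynomial vanishes at $\mu$.

If $\theta$ is irrational, Dirichlet's theorem gives coprime $p,q$ with $1\le q\le Q$ and $|q\theta-p|\le1/Q$. Then $q\ge cQ^{1/\omega}$, and any $q$ consecutive multiples of $\theta$ are $2/q$-dense modulo $1$. Some $\Delta\in[Q,2Q]$ thus satisfies $|1+\mu^\Delta|\le CQ^{-1/\omega}$, and we take $1+\lambda^\Delta$.

Let $S\asymp J$ be the duration of $n$ successive explorations. Starting from $\Phi=1$, multiply $\Phi$ by $k$ such factors for each eigenvalue, each time with $Q=S+\deg\Phi$. The result has coefficients in $\{0,1\}$, constant term $1$, exponents at least $S$ apart, and degree at most $C_kJ$.

By Leibniz's rule, the derivatives of $\Phi$ of order less than $n$ at the eigenvalues are at most $C_kJ^{n-c(k-n)}$. Since $R^{-1}$ has the same eigenvalues as $R$,
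$$
\|\Phi(R^{-1})\|\le C_kJ^{n-c(k-n)} .
$$

The round now proceeds as follows. Fix a time $t_0\le C_kJ$ which lies at least $J$ steps after all the repetitions described next. By controllability, there are targets $\gamma_i$, linear in $\xi_0^r$, with
$$
\xi_0^r+\sum_{i=1}^nR^{-t_0-i}B\gamma_i=0.
$$
Explore these $n$ targets, and mark the data of exploration $i$ by a superscript. Repeat the entire added input with the delays given by the exponents of $\Phi$. Each repetition reproduces the same gradients. Finally, realize the excursion that equals $p^i_{J-1}$ at time $t_0+i-1$, and wait until its effect on $\xi^1$ has ended. All operations are linear, and $\ell\le C_kJ$.

Up to the truncation error of the last excursion,
$$
R^{-\ell}\xi^r_\ell=\Phi(R^{-1})\sum_{t\text{ in explorations}}R^{-t-1}Bw_t+\sum_{i=1}^nR^{-t_0-i}Bg^i_{J-1}.
$$
We have $\|R^t\|\le C(1+|t|)^n$ and $\kappa\le J^2$. With (13) and (14), this gives
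$$
\|\xi_\ell^r\|\le C_kJ^{C}\big(J^{-ck}+(1-\alpha)^{J/2}+\exp(-cJ)\big)\|\xi_0^r\|,
$$
where $c$ and $C$ do not depend on $k$. Fix $k$ with $ck\ge C+1$. Then take $J=\lceil C_1\sqrt\kappa\log\kappa\rceil$ with a large constant $C_1$. The contraction factor is at most $J^{-1/2}\le\kappa^{-1/4}$. Since $\ell\le C\sqrt\kappa\log\kappa$, this proves (4) with $W=I$.

*Step 3: A round for arbitrary frequencies.* Let $\ell=C_0J$, where $C_0$ is a large multiple of $4$. By controllability, the entries of $t\mapsto R^{-t-1}B$ form a basis of the real sequences spanned by $t^j\mu^t$. Here $\mu$ is an eigenvalue of $R$ and $j$ is less than its multiplicity. We can thus choose $W$ such that $\varphi_t:=WR^{-t-1}B$ consists of real and imaginary parts of $(t/\ell)^j\mu^t$.

Then $\|\varphi_t\|\le C$ for $0\le t\le\ell$. The matrix $WR^\ell W^{-1}$ maps $\varphi_t$ to $\varphi_{t-\ell}$, so it is bounded by $C$ as well. With $\chi:=W\xi_0^r$ we obtain
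$$
\|W\xi_\ell^r\|\le C\Big\|\chi+\sum_{t<\ell}\varphi_tw_t\Big\|. \tag{15}
$$
Let $I$ be the set of integers in $[\ell/2,3\ell/4)$. For large $\ell$,
$$
\Gamma:=\sum_{t\in I}\varphi_t\varphi_t^\top\succeq c\ell\,I_n,\qquad\bar\varphi:=\sum_{t\in I}\varphi_t\ \text{ satisfies }\ \|\bar\varphi\|\le C. \tag{16}
$$
Indeed, $\sum_{t\in I}(t/\ell)^j\mu^t$ is bounded for fixed $\mu\in\mathbb T\setminus\{1\}$, by summation by parts. Hence distinct frequencies decouple in $\Gamma/\ell$, and the remaining blocks converge to Gram matrices of monomials on $[1/2,3/4]$. The constants in (15) and (16) do not depend on $C_0$.

Explore the targets $\gamma_i:=-\chi_i/J$, where $\chi_i$ is row $i$ of $\chi$. For large $C_0$ this ends before time $\ell/2-J-\nu$. The exploration windows provide a library of $S:=nDJ$ queries with known gradients $w_s$.

Let $\mathbf e_i$ be the unit vectors of $\mathbb R^n$. Put $a_s:=\mathbf e_i-\varphi_s$ if $s$ is the first time of a block in exploration $i$. Put $a_s:=-\varphi_s$ for all other library times. By (13),
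$$
\Big\|\chi+\sum_s(\varphi_s+a_s)w_s\Big\|=\Big\|\sum_i\mathbf e_i\sum_{k<J}g_k^i\Big\|\le C\frac{\sqrt\kappa}J\|\chi\|. \tag{17}
$$
For $t\in I$ define
$$
\pi_{ts}:=\frac1{2S}+\varphi_t^\top\Gamma^{-1}\Big(a_s-\frac{\bar\varphi}{2S}\Big).
$$
Then $\sum_{t\in I}\varphi_t\pi_{ts}=a_s$. By (16), we can fix $C_0$ such that $0\le\pi_{ts}\le1/S$.

Let $X_t$, $t\in I$, be independent, equal to $w_s$ with probability $\pi_{ts}$ and to $0$ with the remaining probability. By (14),
$$
\mathbb E\Big\|\sum_{t\in I}\varphi_tX_t-\sum_sa_sw_s\Big\|^2\le C\frac\ell S\sum_s\|w_s\|^2\le C\frac{\kappa+J}{J^2}\|\chi\|^2. \tag{18}
$$
The algorithm deterministically selects the first of the finitely many outcomes that minimizes this error. On $I$ it then repeats the corresponding library queries, using the excursion $0$ when $X_t=0$.

By (14), all truncations together contribute at most $C\kappa\exp(-cJ)\|\chi\|$ to (15). With (17) and (18) we get
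$$
\|W\xi^r_\ell\|\le C\Big(\frac{\sqrt\kappa}J+\frac1{\sqrt J}+J^2\exp(-cJ)\Big)\|\chi\|\le\frac12\|\chi\|
$$
for $J=\lceil C_1\sqrt\kappa\rceil$ and a large constant $C_1$. Since $\ell\le C\sqrt\kappa$, this proves (4).

*Step 4: The case $e>0$.* Write $O(e)$ for terms bounded by $C_\kappa e$. The actual query differs by $O(e)$ from $z_*$ plus the response to the added input. The estimate of $\xi_0^r$ has error $O(e)$. So do the recovered gradients, because their recursion is exact apart from its initial values.

An exploration consists of finitely many linear operations and evaluations of the Lipschitz map $\nabla f$. Its data are therefore within $O(e)$ of those of an exact exploration with the same targets. Every repeated query returns the recorded gradient up to $O(e)$ and the truncation error.

The first inequality in (18) holds for arbitrary vectors, and hence for the recorded gradients on which the selection is based. Thus the norm estimates in Steps 2 and 3 persist with an additional term $O(e)$. The added input is bounded by $C_\kappa(e+\|\xi_0^r\|)$. It still has the form $d_1s$ with the same finite support, so it does not affect $\xi_\ell^1$. ∎

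### F. Proof of Theorem 5

*Lower bound in (a) and (b).* Take $\xi_0^2=0$. The forced response of the forward channel at time $t$ is then a function of $w_0,\dots,w_{t-1}$ and the seed. By observability, every signal $\operatorname{Re}\sum_{\mu\in P_1\setminus\{1\}}\mu^tb_\mu$ is a free response with $\|\xi^1_0\|\le C\sum_\mu\|b_\mu\|$. Theorem 7 gives $\tau\ge cT_{P_1}$.

*Proof of (c).* Theorem 8 gives the upper bound. For the lower bound, consider an LTI algorithm with rate $\rho$, which we may assume to be observable. The series connection from $w$ to $z$ is strictly causal, and each $\mu\in(P_1\cup P_2)\setminus\{1\}$ is an eigenvalue of its state matrix.

Suppose a corresponding eigenvector were invisible in $z$. Its real and imaginary parts would generate trajectories of the loop for $f(z)=\frac m2z^2$ with $z=w=0$. The signals $u$ and $y$ would be decaying sinusoids, and hence zero. Observability of the three subsystems would force the eigenvector to vanish, a contradiction.

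All these modes therefore occur with arbitrary amplitudes in the free response of $z$. Theorem 7 applies with $P=P_1\cup P_2$.

*Upper bound in (a) and (b).* Consider one epoch of the algorithm in Sec. V, with $e$ as in Lemma 9 evaluated at its start. The pair $(G_1,n_2)$ satisfies Assumption 1, and $n_2$ has no poles on $\mathbb T$. Theorem 8 thus provides a controller with rate $\rho\le\exp(-c/T_{P_1})$.

After the idle steps, $d_2y$ is the output of the channel $n_2$, whose state is bounded by $C_\kappa e$. Since the controller has an integrator, it has an equilibrium of norm at most $C_\kappa e$ with output $u_*-\bar u$. The loop in part 2) of the epoch therefore starts within $C_\kappa e$ of its equilibrium and ends within $C_\kappa\rho^Ne$ of it.

Apart from the effect of the rounds, the errors in $\xi^1$ and $\xi^r$ grow at most polynomially, and $\xi^r$ is driven in parts 1) and 2) by gradients of size $C_\kappa e$. By Lemma 9, the values at the end of the epoch satisfy
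$$
e^+\le C_\kappa N^\nu\rho^Ne,\qquad\|W\xi^{r+}\|\le C_\kappa N^\nu\exp(-cN/\sqrt\kappa)\|W\xi^r\|+C_{\kappa,N}\,e .
$$
This recursion is triangular. Since $T_{P_1}\ge\sqrt\kappa$, both diagonal coefficients are at most $\exp(-cN/T_{P_1})$, with a smaller $c$, once $N$ is large enough depending on $\kappa$.

An epoch has at most $2N+\nu$ steps. Hence $z-z_*$, $u-u_*$, $w$ and $\xi^r$ decay with a time constant of at most $CT_{P_1}$. The stable modes of the return channel are driven by $w$ and have time constants bounded by $C$. The same bound therefore holds for $y$.

If the rounds are linear, the algorithm is linear periodic. Its state consists of $\bar u$ and finitely many variables that are overwritten in each epoch, so the estimate holds for every initial state. ∎

### G. An Interpolation Result

**Lemma 10.** Fix $n\in\mathbb N$, a finite set $P\subset\mathbb T$ that is closed under conjugation, and a real polynomial $Z$ without zeros in $P$. There exist $\varepsilon_0,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $\Psi$ be a real polynomial with $|\Psi-1|\le\varepsilon_0$ within distance $\varepsilon/2$ of $P$. Then there is a real rational function $Y$, analytic in $|\lambda|<1+\varepsilon$, such that $ZY-\Psi$ vanishes to order $n$ on $P$ and
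$$
\operatorname{Re}(ZY)\ge-C\varepsilon|Z|\quad\text{for }|\lambda|=1+\varepsilon/4 .
$$

**Proof.** Put $k_\mu(\lambda):=\varepsilon/(1+\varepsilon-\lambda/\mu)$ and
$$
Y:=\sum_{\mu\in P}\frac{Q_\mu}{Z(\mu)},\qquad Q_\mu:=1-(1-k_\mu)^n+\sum_{j=2}^{n+1}a_{\mu j}k_\mu^j .
$$
Substitute $\lambda=\mu(1-\varepsilon s)$ with $|s|\le1/2$. Then $k_\mu=1/(1+s)$, the other $k_{\mu'}$ are $O(\varepsilon)$, and $Z(\lambda)/Z(\mu)=1+O(\varepsilon)$. The conditions on the first $n$ Taylor coefficients in $s$, for all $\mu$, form a square linear system for $(a_{\mu j})$.

As $\varepsilon\to0$, its matrix converges to a block diagonal one. This limit is invertible, because a nonzero combination of $k^2,\dots,k^{n+1}$ cannot have an $n$-fold zero at $k=1$. By Cauchy's estimates, the right-hand side is $O(\varepsilon_0)$. Thus the solution is unique and $a_{\mu j}=O(\varepsilon_0)$. Uniqueness and conjugation symmetry show that $Y$ is real.

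For $|\lambda|=1+\varepsilon/4$ we have $\operatorname{Re}(1/k_\mu)\ge3/4$. This gives $|k_\mu|\le4/3$ and $|1-k_\mu|^2\le1-|k_\mu|^2/2$, so that
$$
\operatorname{Re}[1-(1-k_\mu)^n]\ge|k_\mu|^2/4.
$$
For small $\varepsilon_0$ we conclude that $\operatorname{Re}Q_\mu\ge0$ and $|Q_\mu|\le C|k_\mu|$.

Finally, $\zeta:=Z(\lambda)/Z(\mu)$ satisfies $\big|\zeta-|\zeta|\big|\le2|\zeta||\zeta-1|\le C|\zeta||\lambda-\mu|$, and $|k_\mu||\lambda-\mu|\le3\varepsilon$. Therefore
$$
\operatorname{Re}(\zeta Q_\mu)\ge|\zeta|\operatorname{Re}Q_\mu-C\varepsilon|\zeta|\ge-C\varepsilon|Z|.
$$
Summation over $\mu$ completes the proof. ∎
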